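# Exact convergence rates of the spectral PRP conjugate gradient method with the longest Armijo step on quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how fast Sun's spectral PRP method converges on strictly convex quadratics when every step is the longest one allowed by the Armijo inequality with a fixed constant $\delta<1/2$. If the parameter $\mu$ of the method is zero, its errors are exactly those of the linear conjugate gradient method for an explicit measure, in which each eigenvalue is spread over an interval. Let $\kappa$ be the condition number and $K=(1-\delta)/\delta$. The worst root-convergence factor over all dimensions is then $(K\sqrt\kappa-1)/(K\sqrt\kappa+1)$. In a fixed dimension $n$, the worst asymptotic number of iterations per digit has order $(\ln\kappa)^{n-1}$, and we find its leading constant. For each fixed $\mu>0$ this number has order $\kappa$, already in the plane. The results extend to Sun's two HS methods and to the Dai–Yuan method.

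**MSC:** 90C30 • 65K05 • 65F10

**Keywords:** Conjugate gradient method • Inexact line search • Lower bound • Green function

## 1. Introduction

We consider the problem
$$\min\ f(x)=\tfrac12x^\top Ax,\qquad x\in\mathbb R^n, \tag{1}$$
where $A$ is symmetric positive definite. Every strictly convex quadratic has this form up to a translation and an additive constant. Write $f_k=f(x_k)$ and $g_k=Ax_k$, and let $\|\cdot\|$ be the Euclidean norm. The spectral PRP (SPRP) method of Sun [1] sets $x_{k+1}=x_k+\alpha_kd_k$, with
$$d_0=-g_0,\qquad d_k=-g_k-\beta_k\frac{g_k^\top d_{k-1}}{\|g_k\|^2}g_k+\beta_kd_{k-1}, \tag{2}$$
$$\beta_k=\frac{\|g_k\|^2-\frac{\|g_k\|}{\|g_{k-1}\|}\max\{g_k^\top g_{k-1},0\}}{\mu|g_k^\top d_{k-1}|+\|g_{k-1}\|^2},\qquad \mu\ge0. \tag{3}$$
Formula (3) descends from that of Wei, Yao and Liu [2]. The earlier variants of Zhang [3] and of Dai and Wen [4] have an absolute value where (3) has a positive part. Sun proves $\liminf\|g_k\|=0$ for all $\mu\ge0$ under the Armijo or weak Wolfe line search, and gives no rate. We ask how far this conclusion can be strengthened for (1).

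The Armijo inequality is $f(x_k+\alpha d_k)\le f_k+\delta\alpha g_k^\top d_k$. Fix $0<\delta<1/2$. On (1), the longest step that satisfies it is
$$\alpha_k=\omega\,\frac{-g_k^\top d_k}{d_k^\top Ad_k},\qquad \omega=2(1-\delta)\in(1,2). \tag{4}$$
This is $\omega$ times the exact step. Throughout,
$$\varepsilon=\omega-1=1-2\delta,\qquad K=\frac{1-\delta}{\delta}.$$
The relative error $\varepsilon$ need not be small: $\delta=0.1$ gives $\varepsilon=0.8$. Steps of this form were studied for steepest descent by Raydan and Svaiter [5].

With exact steps, the SPRP method on (1) is the linear conjugate gradient method [6], and it terminates. Several perturbations of that method have been studied. Crowder and Wolfe [7] and Powell [8] showed that a wrong first direction leads in general to only linear convergence. Lenard [9] treated inaccurate searches for restarted methods, and Nazareth [10] avoided exact searches by using a three-term recurrence. Das Gupta et al. [11] obtained worst-case bounds for the FR and PRP methods on smooth strongly convex functions, with exact searches.

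The closest result is due to Greenbaum [12]. She showed that a slightly perturbed conjugate gradient recurrence behaves like an exact one for a larger matrix, whose eigenvalues lie in tiny intervals around the original ones. Musco, Musco and Sidford [13] gave lower bounds for polynomials on such intervals spread over many scales. The use of Green functions to describe Krylov methods is classical; see [14].

We prove an exact counterpart of Greenbaum's theorem for the large perturbation (4), with explicit intervals and an explicit measure. To state its consequences, define the root-convergence factor and the worst-case cost
$$r(A,x_0)=\limsup_{k\to\infty}\Big(\frac{f_k}{f_0}\Big)^{1/(2k)},\qquad N_n(\kappa)=\sup\frac1{\ln(1/r(A,x_0))}.$$
The supremum is over all $x_0\ne0$ and all $n\times n$ matrices $A$ of condition number at most $\kappa$. Thus $N_n(\kappa)\ln10$ is the worst asymptotic number of iterations per digit of the $A$-norm error. For the SPRP method with step (4) we prove
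$$\mu=0:\qquad \sup_nN_n(\kappa)=\Big(\ln\frac{K\sqrt\kappa+1}{K\sqrt\kappa-1}\Big)^{-1}, \tag{5}$$
$$\mu=0:\qquad N_n(\kappa)=(1+o(1))\Big(\ln\frac{K^{1/n}+1}{K^{1/n}-1}\Big)^{-n}\Big(\frac{\ln\kappa}{n-1}\Big)^{n-1}, \tag{6}$$
$$\mu>0:\qquad N_n(\kappa)=\Theta(\kappa). \tag{7}$$
In (6) and (7), $\kappa\to\infty$ with $n\ge2$, $\delta$ and $\mu$ fixed.

By (5), the method with $\mu=0$ keeps the order $\sqrt\kappa$ of the linear method, although none of its steps is exact. By (7), every positive $\mu$ loses this order. We know of no earlier exact rate for an unrestarted two-term conjugate gradient method under a fixed line search error of arbitrary size.

Section 2 reduces the method to a normalized recursion. Section 3 proves the error formula and (5)–(7), and extends them to the HS methods. Section 4 gives an example that can be checked by hand.

## 2. Motivation and the normalized method

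The first step (4) overshoots the minimizer on its line, which makes the angle between $g_0$ and $g_1$ obtuse. We shall see that all later angles between consecutive gradients are obtuse too. The positive part in (3) therefore always vanishes, which the absolute value of [3, 4] would not do. What remains is the following recursion, with a parameter $0<\tau\le1$.

**Normalized method**

**Step 0.** Given $x_0\ne0$, set $u_0=-g_0/\|g_0\|^2$ and $k=0$.

**Step 1.** Set $x_{k+1}=x_k+\eta_ku_k$, where $\eta_k=\omega/(u_k^\top Au_k)$.

**Step 2.** Set $u_{k+1}=\tau u_k-s_{k+1}g_{k+1}$, where $s_{k+1}=(1+\tau\varepsilon)/\|g_{k+1}\|^2$. Increase $k$ by one and return to Step 1.

For $\tau=1$ this recursion is closely related to Ragnisco's integrable discrete Neumann system [15]. That connection suggested the intervals used below, but the proofs do not depend on it.

**Lemma 2.1.** *The normalized method is well defined, and for all $k\ge0$,*
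$$g_k^\top u_k=-1,\qquad g_{k+1}^\top u_k=\varepsilon,\qquad f_k-f_{k+1}=\delta\eta_k,\qquad g_{k+1}^\top g_k<0. \tag{8}$$
*With $\tau=1/(1+\mu\varepsilon)$, it produces the iterates of the SPRP method with step (4), and $d_k=\|g_k\|^2u_k$.*

**Proof.** If $g_k^\top u_k=-1$, then Step 1 gives $g_{k+1}^\top u_k=-1+\omega=\varepsilon$. Hence $g_{k+1}\neq0$, and Step 2 gives $g_{k+1}^\top u_{k+1}=-1$. Also $f_k-f_{k+1}=\eta_k-\omega\eta_k/2=\delta\eta_k$.

Next, $g_1^\top g_0=-\varepsilon\|g_0\|^2<0$. Suppose that $g_k^\top g_{k-1}<0$. Then
$$\eta_{k-1}u_k^\top Au_{k-1}=u_k^\top(g_k-g_{k-1})=-(1-\tau)+s_kg_k^\top g_{k-1}<0,$$
and therefore
$$s_kg_{k+1}^\top g_k=g_{k+1}^\top(\tau u_{k-1}-u_k)=-(1-\tau)\varepsilon+\tau\eta_ku_k^\top Au_{k-1}<0.$$
This proves (8).

Finally, if $d_{k-1}=\|g_{k-1}\|^2u_{k-1}$, then (4) and Step 1 give the same point $x_k$. By (3) and (8), $\beta_kd_{k-1}=\tau\|g_k\|^2u_{k-1}$, and (2) becomes $d_k=\|g_k\|^2u_k$. □

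**Remark 2.1.** Step (4) satisfies the weak Wolfe conditions with sufficient decrease constant $\rho\le\delta$ and any curvature constant $\sigma$. It satisfies the strong Wolfe conditions if also $\varepsilon\le\sigma$. For any $\rho<1/2$ and $\sigma>0$, both hold when $\delta$ is close to $1/2$. So our lower bounds concern runs that these searches admit. Our upper bounds concern only step (4), and not arbitrary Wolfe steps.

## 3. Convergence rates

**Assumption A.** The function is (1), the condition number of $A$ is at most $\kappa$, $x_0\ne0$, and every step is given by (4) with the same $\delta\in(0,1/2)$.

We first treat $\mu=0$, that is, $\tau=1$. Scaling $x_0$ scales all iterates, so in this part we take $\|g_0\|=1$. Let $\lambda_1<\dots<\lambda_m$ be the eigenvalues of $A$ on whose eigenspaces $g_0$ has a nonzero projection. Let $w_i>0$ be the squared norms of these projections, so that $\sum w_i=1$. Define
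$$S(z)=\sum_{i=1}^m\frac{w_i}{\lambda_i-z},\qquad \Delta(z)=\delta^2-\varepsilon zS(z).$$
We call $\int_Ed\lambda/\lambda$ the logarithmic length of a set $E\subset(0,\infty)$.

**Lemma 3.1.** *There are numbers $0<\xi_1<\lambda_1<\xi_2<\dots<\xi_m<\lambda_m$ such that*
$$\Delta(z)=(1-\delta)^2\prod_{i=1}^m\frac{z-\xi_i}{z-\lambda_i}. \tag{9}$$
*The set $E=\bigcup_i[\xi_i,\lambda_i]$ has logarithmic length $2\ln K$. Conversely, every union of $m$ disjoint nondegenerate compact intervals in $(0,\infty)$ with this logarithmic length arises from a problem in $\mathbb R^m$, whose eigenvalues are the right endpoints.*

**Proof.** The function $zS(z)$ increases from $0$ to $+\infty$ on $[0,\lambda_1)$, and from $-\infty$ to $+\infty$ on each $(\lambda_{i-1},\lambda_i)$. This gives the $m$ zeros of $\Delta$. Since $\Delta(\infty)=\delta^2+\varepsilon=(1-\delta)^2$, we obtain (9). Setting $z=0$ gives $\prod\lambda_i/\xi_i=K^2$.

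Conversely, define $\Delta$ by (9). Then $\Delta(0)=\delta^2$, and its residues are positive by interlacing. Hence $S(z):=(\delta^2-\Delta(z))/(\varepsilon z)$ has the form $\sum w_i/(\lambda_i-z)$ with $w_i>0$. As $zS(z)\to-1$ at infinity, $\sum w_i=1$. Take $A=\operatorname{diag}(\lambda_i)$ and $g_0=(\sqrt{w_i})_i$. □

**Lemma 3.2.** *The measure*
$$d\nu(\lambda)=\frac{\sqrt{|\Delta(\lambda)|}}{\pi\varepsilon\lambda}\,d\lambda,\qquad\lambda\in E,$$
*has total mass one. Its transform $M(z)=\int d\nu(\lambda)/(\lambda-z)$ satisfies*
$$S(z)=2\delta M(z)-\varepsilon zM(z)^2. \tag{10}$$
*For every polynomial $F$,*
$$g_0^\top F(A)g_0=2\delta\int F\,d\nu+\varepsilon\iint\frac{\lambda F(\lambda)-tF(t)}{\lambda-t}\,d\nu(\lambda)\,d\nu(t). \tag{11}$$

**Proof.** Define $\sqrt\Delta$ by taking the principal square root of each factor in (9). It is analytic off $E$, equals $\delta$ at $0$, and tends to $1-\delta$ at infinity. On the interior of $E$, its boundary values from above and below are $-i\sqrt{|\Delta|}$ and $i\sqrt{|\Delta|}$.

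Thus $(\delta-\sqrt{\Delta(z)})/(\varepsilon z)$ is analytic off $E$ and asymptotic to $-1/z$ at infinity. At the endpoints it has at worst inverse square root singularities. By Cauchy's formula it equals $M(z)$, and $\nu$ has mass one. Squaring $\sqrt\Delta=\delta-\varepsilon zM$ gives (10).

For $F(\lambda)=1/(\lambda-z)$, the divided difference in (11) is $-z/((\lambda-z)(t-z))$, so (11) is exactly (10). Expanding in powers of $1/z$ gives (11) for every monomial. □

Let $\Pi_k$ be the set of real polynomials $p$ of degree at most $k$ with $p(0)=1$. The next theorem solves the iteration.

**Theorem 3.1.** *Suppose that Assumption A holds, $\mu=0$ and $\|g_0\|=1$. Let $P_k$ be the orthogonal polynomial of degree $k$ for $\nu$, normalized by $P_k(0)=1$. Then the SPRP iterates are $x_k=P_k(A)x_0$, and*
$$f_k=\delta\min_{p\in\Pi_k}\int_Ep(\lambda)^2\,\frac{d\nu(\lambda)}{\lambda}\qquad\text{for all }k\ge0. \tag{12}$$

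**Proof.** The zeros of the orthogonal polynomials are positive, so the normalization is possible. Put
$$\hat s_k=\Big(\int P_k^2\,d\nu\Big)^{-1},\qquad Q_k=-\sum_{j=0}^k\hat s_jP_j.$$
Then $\int pQ_k\,d\nu=-p(0)$ for every polynomial $p$ of degree at most $k$. In particular, $\lambda Q_k(\lambda)$ is orthogonal to all polynomials of degree less than $k$. It is therefore a combination of $P_k$ and $P_{k+1}$, and it vanishes at $0$. Hence there is a number $\hat\eta_k$ with
$$P_{k+1}=P_k+\hat\eta_k\lambda Q_k,\qquad \hat\eta_k\int\lambda Q_k^2\,d\nu=1. \tag{13}$$
The second identity follows on integrating the first against $Q_k$.

We apply (11) to $F=P_jQ_k$ with $j\in\{k,k+1\}$. The divided difference is
$$P_j(\lambda)\,\frac{\lambda Q_k(\lambda)-tQ_k(t)}{\lambda-t}+tQ_k(t)\,\frac{P_j(\lambda)-P_j(t)}{\lambda-t}.$$
As a polynomial in $\lambda$, the first fraction differs from $Q_k(\lambda)$ by terms of degree less than $k$. So the first summand integrates to $-1$ for $j=k$, and to $0$ for $j=k+1$.

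As a polynomial in $t$, the second fraction has degree less than $k$ when $j=k$. When $j=k+1$, it differs from $\hat\eta_kQ_k(t)$ by terms of degree less than $k$. By (13), the second summand integrates to $0$ and $1$, respectively.

Put $\hat g_k=P_k(A)g_0$ and $\hat u_k=Q_k(A)g_0$. We have shown that
$$\hat g_k^\top\hat u_k=-2\delta-\varepsilon=-1,\qquad \hat g_{k+1}^\top\hat u_k=\varepsilon. \tag{14}$$
By construction, $\hat g_0=g_0$, $\hat u_0=-g_0$, and
$$\hat g_{k+1}=\hat g_k+\hat\eta_kA\hat u_k,\qquad \hat u_{k+1}=\hat u_k-\hat s_{k+1}\hat g_{k+1}.$$
Take inner products with $\hat u_k$ and $\hat g_{k+1}$, respectively. By (14),
$$\hat\eta_k\hat u_k^\top A\hat u_k=\omega,\qquad \hat s_{k+1}\|\hat g_{k+1}\|^2=\omega.$$
These are the rules of the normalized method with $\tau=1$. Hence $\hat g_k=g_k$, $\hat\eta_k=\eta_k$ and $x_k=P_k(A)x_0$.

If $p\in\Pi_k$, then $(p-P_k)/\lambda$ is a polynomial orthogonal to $P_k$. So the minimum in (12) equals $D_k=\int P_k^2\,d\nu/\lambda$. By (13), $D_{k+1}=D_k-\eta_k$. By (10), $f_0=S(0)/2=\delta M(0)=\delta D_0$. Now (8) gives $f_k=\delta D_k$ for all $k$. □

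We use the following classical facts; see [14] and [16, Chapters 3–5]. Let $E\subset(0,\infty)$ be a finite union of nondegenerate compact intervals. Let $\varpi$ be its equilibrium probability measure. Let $\gamma(E)>0$ be the value at $0$ of the Green function of its complement with pole at infinity.

**(P1)** For all $t\in E$, $\ \gamma(E)=-\int\ln|1-t/\lambda|\,d\varpi(\lambda)$.

**(P2)** As $k\to\infty$, $\ (\min_{p\in\Pi_k}\max_E|p|)^{1/k}\to\exp(-\gamma(E))$. In particular, enlarging $E$ cannot increase $\gamma(E)$.

**(P3)** If $E$ is the full preimage in $\mathbb C$ of $[-1,1]$ under a real polynomial $T$ of degree $j$, then $\cosh(j\gamma(E))=|T(0)|$.

By (P3), a single interval of logarithmic length $\ell$ has $\gamma=R(\ell)$, where
$$R(\ell)=\ln\frac{e^{\ell/2}+1}{e^{\ell/2}-1}=2\sum_{j\ge0}\frac{e^{-(2j+1)\ell/2}}{2j+1}.$$
The series shows that $R$ is decreasing and that $\ln R$ is convex.

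**Theorem 3.2.** *Suppose that Assumption A holds and $\mu=0$. Then $r(A,x_0)=\exp(-\gamma(E))$, with $E$ as in Lemma 3.1. Moreover,*
$$f_k\le4q^{2k}f_0,\qquad q=\frac{K\sqrt\kappa-1}{K\sqrt\kappa+1}. \tag{15}$$
*The supremum of $r(A,x_0)$ over all such problems, in all dimensions, equals $q$. Thus (5) holds.*

**Proof.** Let $k\ge1$, and let $p\in\Pi_k$ attain $\max_E|p|$ in $[\xi_i,\lambda_i]$. By Markov's inequality for derivatives of polynomials, $|p|\ge\frac12\max_E|p|$ on a subinterval of length $(\lambda_i-\xi_i)/(4k^2)$. There the density of $\nu$ is at least a positive constant times $\sqrt{\lambda-\xi_i}$. Hence
$$c\,k^{-3}\max_E|p|^2\le\delta\int p^2\,\frac{d\nu}{\lambda}\le f_0\max_E|p|^2,$$
with $c>0$ independent of $k$ and $p$. Now (12) and (P2) give the first assertion. By Lemma 3.1, $E\subset[\lambda_1/K^2,\lambda_m]$. The Chebyshev polynomial of this interval, normalized at $0$, gives (15).

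For the lower bound, fix $b\in(K^{-2},1)$ and put $I=[b,\kappa]$. Let $T_j$ be the Chebyshev polynomial of degree $j$ transplanted to $I$, and let
$$F_j=\{\lambda\in I:|T_j(\lambda)|\le1/j\}.$$
This is the full preimage of $[-1,1]$ under $jT_j$. By (P3), $\cosh(j\gamma(F_j))=j\cosh(j\gamma(I))$, so $\gamma(F_j)\to\gamma(I)$. The length of $F_j$ tends to zero, because $\{\phi\in[0,\pi]:|\cos j\phi|\le1/j\}$ has measure $2\arcsin(1/j)$.

For large $j$ we can therefore choose $a\in(0,b)$ so that $E_j=[a,1]\cup F_j$ has logarithmic length exactly $2\ln K$. The right endpoints of its components lie in $[1,\kappa]$. By Lemma 3.1, it comes from a problem of condition number at most $\kappa$, and for that problem
$$r=\exp(-\gamma(E_j))\ge\exp(-\gamma(F_j)).$$
Let $j\to\infty$ and then $b\downarrow K^{-2}$. The right side tends to $q$. □

These examples have growing dimension. In a fixed dimension the cost is much smaller.

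**Theorem 3.3.** *Suppose that Assumption A holds and $\mu=0$. For fixed $n\ge2$ and $\delta$, formula (6) holds as $\kappa\to\infty$.*

**Proof.** Put $\ell=2\ln K$ and $\gamma=\gamma(E)$. For $I_i=[\xi_i,\lambda_i]$, write
$$\ell_i=\ln(\lambda_i/\xi_i),\qquad R_i=R(\ell_i),\qquad p_i=\varpi(I_i).$$
Let $\chi_i$ be the image under $t\mapsto1/t$ of the equilibrium measure of $[1/\lambda_i,1/\xi_i]$. It is a probability measure on $I_i$. By (P1) for the inverted interval, the function
$$\phi_i(\lambda)=\int\ln|1-t/\lambda|\,d\chi_i(t)$$
equals $-R_i$ on $I_i$. Integrate (P1) for $E$ against $\chi_i$. The kernel is bounded above, so the integrals may be interchanged, and we get
$$p_iR_i=\gamma+\sum_{j\ne i}\int_{I_j}\phi_i\,d\varpi. \tag{16}$$

*Upper bound.* On $I_j$ we have $\phi_i\le0$ if $j>i$, and $\phi_i\le\ln(\lambda_i/\xi_j)$ if $j<i$. Thus
$$p_iR_i\le\gamma+\sum_{j<i}p_j\ln(\lambda_i/\xi_j).$$
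Substitute these inequalities into one another and use $\sum p_i=1$. This gives
$$\frac1\gamma\le\sum_{s=1}^m\ \sum_{i_1<\dots<i_s}\frac{\prod_{a=1}^{s-1}\ln(\lambda_{i_{a+1}}/\xi_{i_a})}{R_{i_1}\cdots R_{i_s}}.$$
Each logarithm is at most $\ell+\ln\kappa$, and each $R_i\ge R(\ell)$. So the terms with $s<n$ contribute $O((\ln\kappa)^{n-2})$, uniformly over all problems in $\mathbb R^n$.

There is at most one term with $s=n$. Its $n-1$ logarithms have sum at most $\ell+\ln\kappa$. Its denominator is at least $R(\ell/n)^n$, since $\ln R$ is convex and $\sum\ell_i=\ell$. By the arithmetic–geometric mean inequality,
$$\frac1\gamma\le R(\ell/n)^{-n}\Big(\frac{\ln\kappa}{n-1}\Big)^{n-1}+O\big((\ln\kappa)^{n-2}\big). \tag{17}$$

*Lower bound.* Put $h=\ln\kappa/(n-1)$, and choose
$$\lambda_i=e^{(i-1)h},\qquad\xi_i=e^{-\ell/n}\lambda_i,\qquad i=1,\dots,n.$$
For large $\kappa$ the intervals are disjoint, so Lemma 3.1 provides a problem in $\mathbb R^n$ with condition number $\kappa$.

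Let $\zeta=-\ln(1-e^{\ell-h})$. On $I_j$ we have $\phi_i\ge-\zeta$ if $j>i$, and $\phi_i\ge h-\ell-\zeta>0$ if $j<i$. Since $\zeta=O(e^{-h})$, (17) shows that $\zeta=o(\gamma)$. Hence, for large $\kappa$, (16) gives
$$p_1R(\ell/n)\ge\gamma-\zeta,\qquad p_iR(\ell/n)\ge(h-\ell-\zeta)\,p_{i-1}\quad(i\ge2).$$
Therefore
$$1\ge p_n\ge(1-o(1))\,\gamma\,h^{n-1}R(\ell/n)^{-n}.$$
Together with (17) and Theorem 3.2, this proves (6). □

We now turn to $\mu>0$, for which $\tau<1$.

**Theorem 3.4.** *Suppose that Assumption A holds, and consider the normalized method with $0<\tau<1$. On every problem,*
$$f_{k+1}\le\Big(1-\frac1{K\kappa}\Big)f_k. \tag{18}$$
*There is also a constant $C=C(\tau,\delta)$ such that, for $\kappa\ge C/(1-\sqrt\varepsilon)$, the problem $A=\operatorname{diag}(1/\kappa,1)$, $g_0=(1,1)^\top$ gives*
$$f_k\ge\tfrac12(1-C/\kappa)^{2k}f_0\qquad\text{for all }k\ge0. \tag{19}$$
*In particular, (7) holds for the SPRP method with any fixed $\mu>0$.*

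**Proof.** Since $g_{k+1}^\top g_k<0$,
$$2\lambda_{\min}(A)f_k\le\|g_k\|^2\le\|g_{k+1}-g_k\|^2=\eta_k^2\|Au_k\|^2\le\lambda_{\max}(A)\,\omega\eta_k.$$
With $f_k-f_{k+1}=\delta\eta_k$ and $K=\omega/(2\delta)$, this gives (18).

For (19), write
$$g_k=a_k\big(1,(-1)^kz_k\big)^\top,\qquad u_k=-a_k^{-1}\big(U_k,(-1)^kV_k\big)^\top,\qquad b_k=a_{k+1}/a_k.$$
Initially $a_0=z_0=1$ and $U_0=1/2$. The identity $g_k^\top u_k=-1$ reads $z_kV_k=1-U_k$. Step 1, the identity $g_{k+1}^\top u_k=\varepsilon$, and Step 2 give
$$1-b_k=\frac{\omega U_k}{U_k^2+\kappa V_k^2},\qquad \frac{z_{k+1}}{z_k}=\frac{\varepsilon/b_k+U_k}{1-U_k},\qquad U_{k+1}=\tau b_kU_k+\frac{1+\tau\varepsilon}{1+z_{k+1}^2}. \tag{20}$$

Put $\bar U=(1+\tau\varepsilon)/\omega$, so that $\max\{\tau,1/2\}<\bar U<1$, and put $B=2/(1-\bar U)$. Choose an integer $J\ge1$ and a number $Z>1$ with
$$\tau^J+\frac2{(1-\tau)Z^2}\le\frac{1-\sqrt\varepsilon}2, \tag{21}$$
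and let $C=Z^2B^{2J+2}$. We show by induction that
$$a_k>0,\qquad 0<U_k\le\bar U,\qquad 0<z_k\le ZB^J.$$

Assume this up to index $k$. For $j\le k$ we have $V_j\ge2/(ZB^{J+1})$, so (20) gives
$$\sqrt\varepsilon\le1-\frac C\kappa\le b_j<1,\qquad \frac{\varepsilon+U_j}{1-U_j}\le\frac{z_{j+1}}{z_j}\le\frac{\sqrt\varepsilon+U_j}{1-U_j}\le B. \tag{22}$$
In particular, $a_{k+1}$ and $z_{k+1}$ are positive. The inequality $g_{k+1}^\top g_k<0$ means that $z_kz_{k+1}>1$. Hence
$$1+z_{k+1}^2>1+\frac{z_{k+1}}{z_k}\ge\frac\omega{1-U_k},$$
and (20) gives $0<U_{k+1}\le\tau U_k+\bar U(1-U_k)\le\bar U$. To bound $z_{k+1}$, we distinguish two cases.

*Case (I):* $z_j\le Z$ for some $j$ with $\max\{0,k-J+1\}\le j\le k$. Then $z_{k+1}\le ZB^J$ by (22).

*Case (II):* There is no such $j$. Then $k\ge J$, because $z_0=1$. Applying the last equation of (20) $J$ times and using (21), we get $U_k\le(1-\sqrt\varepsilon)/2$. By (22), $z_{k+1}\le z_k\le ZB^J$.

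The induction is complete, and (22) gives $a_k\ge(1-C/\kappa)^k$. Since $f_k\ge\kappa a_k^2/2$ and $f_0\le\kappa$, (19) follows. The example embeds in $\mathbb R^n$ for every $n\ge2$, so Lemma 2.1 gives (7). □

**Remark 3.1.** The constant $C$ from this proof is very large when $\mu$ is small, as it is for the value $\mu=10^{-4}$ used in [1]. We determine the order in $\kappa$ for each fixed $\mu>0$, but not the best dependence on $\mu$.

Finally, we treat the HS methods of [1]. Their parameter $\beta_k^{\rm MHS}$ is (3) with $(g_k-g_{k-1})^\top d_{k-1}$ in place of $\|g_{k-1}\|^2$ in the denominator, and with $\mu>0$. The SHS1 method uses it in (2), and the SHS2 method uses it in $d_k=-g_k+\beta_kd_{k-1}$. The Dai–Yuan method [17] uses the latter direction with $\beta_k=\|g_k\|^2/((g_k-g_{k-1})^\top d_{k-1})$.

**Theorem 3.5.** *Suppose that Assumption A holds. Then (18), (19) and (7) hold for the SHS1 and SHS2 methods with any fixed $\mu>0$. The conclusions of Theorems 3.1–3.3 hold for the Dai–Yuan method.*

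**Proof.** We show by induction that each $d_k$ is a positive multiple of the vector $u_k$ of the normalized method, for a suitable $\tau$. If this holds at $k-1$, then (8) gives
$$\beta_k^{\rm MHS}d_{k-1}=\frac{\|g_k\|^2}{\omega+\mu\varepsilon}\,u_{k-1}.$$
For SHS1 it follows that $d_k=\|g_k\|^2u_k$, with $\tau=1/(\omega+\mu\varepsilon)<1$. For SHS2 it follows that $d_k=u_k/s_k$, with $\tau=1/(1+\mu\varepsilon)<1$. Theorem 3.4 applies to both. The computation for SHS2 with $\mu=0$ covers the Dai–Yuan method, and gives $\tau=1$. □

## 4. A numerical example

Let $\mu=0$ and $\delta=1/4$, so that $\omega=3/2$ and $K=3$. Take $A=\operatorname{diag}(6,15)$ and $(w_1,w_2)=(5/12,7/12)$. Then
$$\Delta(z)=\frac9{16}\,\frac{(z-1)(z-10)}{(z-6)(z-15)},\qquad E=[1,6]\cup[10,15].$$
The set $E$ is the preimage of $[-1,1]$ under $(2(z-8)^2-53)/45$. By (P3), $\cosh(2\gamma(E))=5/3$, so Theorem 3.2 predicts $r=1/\sqrt3$.

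Table 1 lists the first iterations, computed directly from Steps 0–2 in exact arithmetic. The $i$-th coordinate of each vector is given in units of $\sqrt{w_i}$.

**Table 1.** The first iterations of the example

| $k$ | $g_k$ | $u_k$ | $\eta_k$ | $f_k/f_0$ |
|---|---|---|---|---|
| 0 | $(1,\ 1)$ | $(-1,\ -1)$ | $2/15$ | $1$ |
| 1 | $(1/5,\ -1)$ | $(-3/2,\ 3/2)$ | $8/135$ | $5/13$ |
| 2 | $(-1/3,\ 1/3)$ | $(3,\ -3)$ | $2/135$ | $1/9$ |

Here $u_2=-g_2/\|g_2\|^2$, and $g_2$ is a reflection of $g_0/3$. The pattern therefore repeats, and $f_{2j}=9^{-j}f_0$ for all $j$, in agreement with the prediction.
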